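\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\bd}{\mathbf d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\tr}{tr}

\title{New extreme value classes and their relation to the largest
eigenvalue in spherical spin glasses with full replica symmetry breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero-field spherical spin glasses whose covariance is an even
polynomial $\xi(R)=R^2/2+a_pR^p+\cdots$, with $p\ge4$, $a_p>0$ and
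$(\xi'')^{-1/2}$ concave. At every temperature below the critical one,
including zero, we prove that all subsequential limit laws of the
standardized free energy satisfy $-\log\PP(X>t)\asymp t^{(3p-6)/(2p-3)}$.
They are therefore not Weibull, Gumbel, Fr\'echet, Tracy--Widom or Gaussian,
and different $p$ give different laws. Nevertheless, the correlation of the
free energy with the largest eigenvalue of the pair couplings stays bounded
away from zero. So does its correlation with the ground state energy of the
same sample.
\end{abstract}

\section{Introduction}

Maxima of independent random variables lead to the Weibull, Gumbel and
Fr\'echet laws, and largest eigenvalues lead to the Tracy--Widom laws. The
ground state energy of a spin glass with full replica symmetry breaking has
long been expected to escape all four classes. This expectation is the
starting point of Aspelmeier's paper \cite{Asp} on the
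Sherrington--Kirkpatrick (SK) model, which also raises the question of how
the free energy at low temperature is related to the ground state energy. He
expressed the variance exactly through overlaps between systems with
correlated bonds (see also \cite{Cha}), and a replica calculation then bounded
the width of the distribution by $N^{1/4}$.

The width is now much better understood. For the SK model, Aronow and Lopatto
\cite{AL} bounded the variance between $N^{4/15}$ and $N^{7/15}$, also at zero
temperature, and proved the tail exponent $6/5$ predicted in \cite{PR} for
deviations from the thermodynamic value of order $N^{1/3}$ and more. At fixed
positive temperature in the spin glass phase, the width $N^{1/6+o(1)}$ was
obtained in \cite{O1}, and variance asymptotics and convergence to a
nondegenerate law in \cite{O2}. The class of a limit law is a separate
question. A limit law only sees bounded multiples of the width, so its tail
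cannot be read off from estimates that lose a factor $N^{o(1)}$, or even a
logarithm.

We answer this question for spherical models. Here the pure $2$-spin model has
Tracy--Widom fluctuations \cite{BL}, and the pure $p$-spin ground state has
Gumbel fluctuations \cite{SZ}. For even mixtures the ground state variance is
$o(N)$ \cite{CS}. By matching with a replica calculation of large deviations,
Lacroix-A-Chez-Toine, Fyodorov and Le Doussal \cite{LFL} conjectured that full
replica symmetry breaking produces a family of further classes, with the
exponents in Eq.~\eqref{exponents} below.

Let $H$ be the centred Gaussian field on the unit sphere of $\mathbb R^N$ with
$\E H(\sigma)H(\sigma')=N\xi(R)$, where $R=\sigma\cdot\sigma'$. We assume
throughout that
\begin{equation}\label{model}
\xi(R)=\tfrac12R^2+\zeta(R),\qquad
\zeta(R)=\sum_{d\ge p,\ d\text{ even}}a_dR^d,\qquad
(\xi'')^{-1/2}\text{ is concave on }[0,1],
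\end{equation}
where the sum is finite, $p\ge4$ is even, $a_p>0$ and $a_d\ge0$. The
concavity is the usual condition for full replica symmetry breaking
\cite{CS}. For $\zeta=aR^p$ it means $a\le 2(p-3)/(p^2(p-1))$. The quadratic
part of $H$ is $\frac N2\sigma\cdot W\sigma$, where $W$ is a GOE matrix with
eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and limiting spectrum $[-2,2]$.
With $d\sigma$ the uniform probability measure, put
\[
F_\beta=\frac1\beta\log\int e^{\beta H(\sigma)}d\sigma,\qquad
F_\infty=\max H .
\]
These are the free energy and the ground state energy up to sign. The critical
point is $\beta=1$. Set
\begin{equation}\label{exponents}
\mu=\frac{p-3}{3p-6},\qquad \nu=\frac1{1-\mu}=\frac{3p-6}{2p-3}.
\end{equation}
In both theorems $N$ is large, and the positive constants depend only on $\xi$
and the temperatures.

\begin{theorem}\label{thm1}
Assume \eqref{model} and let $1<\beta\le\infty$. Then
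$cN^{2\mu}\le\Var F_\beta\le CN^{2\mu}$, and for $1\le t\le cN^{1-\mu}$
\[
c\,e^{-Ct^\nu}\le\PP\bigl(F_\beta-\E F_\beta\ge tN^\mu\bigr)
\le C\,e^{-ct^\nu}.
\]
Hence every subsequential limit $X$ of the standardized free energy satisfies
$-\log\PP(X>t)\asymp t^\nu$ as $t\to\infty$.
\end{theorem}

The exponent $\nu$ takes the values $6/5,\,4/3,\,18/13,\dots$, all strictly
between $1$ and $3/2$. As laws of maxima, Weibull laws are bounded above and
Fr\'echet laws have polynomial tails. The Gumbel, Tracy--Widom and Gaussian
laws have exponents $1$, $3/2$ and $2$. So $X$ belongs to none of these
classes, and different $p$ have no limit law in common.

The Tracy--Widom variable is still present in the fluctuations of each sample.
It ties the different temperatures together.

\begin{theorem}\label{thm2}
Assume \eqref{model} and let $1<\beta,\beta'\le\infty$.
\begin{itemize}
\item[(a)] For $C\le T\le cN^{2/3}$,
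\[
\E\bigl[F_\beta\mid\lambda_1=2+TN^{-2/3}\bigr]-\E F_\beta
\asymp N^\mu\,T^{(2p-3)/(2p-4)} .
\]
\item[(b)] $\Corr(F_\beta,\lambda_1)\ge c$ and
$\Corr(F_\beta,F_{\beta'})\ge c$.
\item[(c)] If $H'$ is an independent copy of $H$ and $0\le\delta\le N^{-1/6}$,
the free energies $F_\beta$ of $H$ and of $(H+\delta H')/\sqrt{1+\delta^2}$
have correlation at least $c$.
\end{itemize}
\end{theorem}

We do not prove that the limit law is unique, or that it is identical at
different temperatures.

Several ingredients come from earlier work. The layered interpolation is
Guerra's \cite{Gue}. The use of the Brascamp--Lieb inequality after fixing a
replica, and the comparison of neighbouring levels, appear in \cite{AL}.
Concavity in the covariance at finite $N$ is proved for Ising spins in
\cite{CHI}; we need a quantitative form of it. An induction over scales with a
limiting equation that excludes gaps is used in \cite{O1}, and spiked matrices
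are used at the critical temperature in \cite{DH}. Two further ideas allow us
to lose only constants. An exact identity coming from rotations replaces the
cavity expansion. The pair couplings are then controlled through their
eigenvalues, by trading a shift of the top of the spectrum for a shift of the
$p$-spin couplings.

Section~\ref{secknown} collects known results and states the central estimate.
Section~\ref{secint} introduces the interpolation and derives two exact
relations. The theorems are proved in Section~\ref{seccalc}, and
Section~\ref{secconc} concludes. Two calculations are placed in the appendices.

\section{The thermodynamic limit and the spectrum}\label{secknown}

\subsection{Replica number and magnetic field}

Fix $\beta$ and write $F=F_\beta$. Let $F^\eta$ be the free energy of
$H(\sigma)+\sqrt{N\eta}\,g\cdot\sigma$, with $g$ an independent standard
Gaussian vector. Define
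\[
\phi(n,\eta)=\frac1{Nn}\log\E e^{nF^\eta}-\frac\eta2,\qquad
\phi(0,\eta)=\frac1N\E F^\eta-\frac\eta2 .
\]
For a convex Lipschitz function $f$ of a Gaussian vector, the nondecreasing
function $n\mapsto n^{-1}\log\E e^{nf}$ is convex \cite{Chen}. Its slope at $0$
is $\frac12\Var f$, so for $n>0$
\begin{equation}\label{var}
\Var f\le\frac2n\Bigl(\frac1n\log\E e^{nf}-\E f\Bigr).
\end{equation}

To an overlap scale $q$ we attach a replica number $x$, an energy scale
$\epsilon$ and an oscillation $\omega$:
\[
x=q^{p-3},\qquad\epsilon=q^{2p-3},\qquad
\omega(q)=\sup\bigl\{|\phi(n,\eta)-\phi(0,0)|:\
0\le n\le q^{p-3},\ 0\le\eta\le q^{p-1}\bigr\}.
\]
Note that $Nx\epsilon=Nq^{3p-6}$. The Crisanti--Sommers formula and Guerra's
bound give the following lemma, proved in Appendix~\ref{appmacro}.

\begin{lemma}\label{macro}
There are $q_0\in(0,\frac14)$ and $K_0$ such that
$\limsup_N\omega(q)\le K_0q^{2p-3}$ for each fixed $q\le2q_0$.
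\end{lemma}

Our main task is to extend this bound until $Nx\epsilon$ is of order one.

\begin{proposition}\label{main}
There are $K$ and $A$ such that, for large $N$, $\omega(q)\le Kq^{2p-3}$
whenever $q\le q_0$ and $Nq^{3p-6}\ge A$.
\end{proposition}

\subsection{Three facts about the GOE}

First, by \cite{LR}, $\Var\lambda_1\le CN^{-4/3}$, and for $0<\Delta\le1$
\begin{equation}\label{LR}
ce^{-CN\Delta^{3/2}}\le\PP(\lambda_1\ge2+\Delta)\le Ce^{-cN\Delta^{3/2}}.
\end{equation}

Second, let $\mathcal N(s)$ count the eigenvalues above $s\ge0$, and let
$\bar{\mathcal N}(s)$ be its semicircle value. Then
\[
\PP\bigl(|\mathcal N(s)-\bar{\mathcal N}(s)|>t+C\log(2+\bar{\mathcal N}(s))
\bigr)\le Ce^{-ct}.
\]
Indeed, for the GUE, $\mathcal N(s)$ is a sum of independent Bernoulli
variables with mean $\bar{\mathcal N}+O(1)$ \cite{GT} and variance
$O(\log(2+\bar{\mathcal N}))$ \cite{Gus}. By \cite{FR}, twice this count has,
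up to a bounded error, the law of the sum of two independent GOE counts in
dimensions $N$ and $N+1$. Their means differ by at most one, by interlacing,
and Jensen's inequality transfers the exponential moment bound to each
(this is the reduction used in \cite{OR}).

Let $\bar\lambda_i$ be the semicircle quantiles and
$\hat\imath=\min(i,N+1-i)$. Take a union bound with $t$ a large multiple of
$\kappa+\log\hat\imath$, and use \eqref{LR} for the extreme indices. This gives
a constant $C_*$ such that, for $1\le\kappa\le N/C_*$, the set
\begin{equation}\label{good}
\cG_\kappa=\Bigl\{\lambda:\ |\lambda_i-\bar\lambda_i|\le
C_*N^{-2/3}\frac{\kappa+\log\hat\imath}{(\kappa+\hat\imath)^{1/3}}
\text{ for all }i\Bigr\}
\quad\text{satisfies}\quad\PP(\lambda\notin\cG_\kappa)\le e^{-4^p\kappa}.
\end{equation}

Third, the density of the ordered eigenvalues is supported on a sublattice of
$\mathbb R^N$, and its logarithm has nonnegative mixed second derivatives. The
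law of $\lambda$ given $\lambda_1$ is therefore stochastically increasing in
$\lambda_1$ and satisfies the FKG inequality \cite{KR}.

\section{Interpolating Hamiltonian}\label{secint}

In this section $1<\beta<\infty$. No estimate depends on $\beta$.

\subsection{Layers and replicas}

Take numbers $0<x_0<\dots<x_L<\beta$. Put $x_{-1}=0$, $x_{L+1}=\beta$ and
$w_j=x_{j+1}-x_j$. For $0\le j\le L$, \emph{layer} $j$ is the field
\[
H_j(\sigma)=\sum_{d\ge1}\sqrt{Nv_{jd}}\;g_{jd}\cdot\sigma^{\otimes d},
\qquad\text{and}\qquad
\xi_j(R)=\sum_{i\le j}\sum_dv_{id}R^d .
\]
The tensors $g_{jd}$ have independent standard Gaussian entries, and
$d\le\deg\xi$. Let $f_L$ be the free energy of $\sum_jH_j$, and let
$f_{j-1}=x_j^{-1}\log\E_{H_j}e^{x_jf_j}$, where only layer $j$ is averaged.
Each $f_j$ is convex in the couplings, and $f_{-1}$ is a number.

A replica is obtained by drawing the layers in order, layer $j$ with density
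$e^{x_j(f_j-f_{j-1})}$, and then drawing $\sigma$ from the Gibbs measure. We
write $\bE$ for this law and $\cF_j$ for the information in layers
$0,\dots,j$. Put
\[
M_j^d=\bE[\sigma^{\otimes d}\mid\cF_j],\qquad m_j=M_j^1 .
\]
For $i\le j$, the gradient of $f_j$ in $g_{id}$ is $\sqrt{Nv_{id}}M_j^d$. Two
replicas \emph{at level $\ell$} share layers $0,\dots,\ell$ and continue
independently. We write $E_\ell$ for their law and $Q_\ell=E_\ell R$. The
moments $E_\ell R^d=\bE|M_\ell^d|^2$ are nonnegative and nondecreasing in
$\ell$.

Equivalently, attach independent layers to a Ruelle cascade with parameters
$x_j/\beta$, and let $\langle\cdot\rangle$ be the resulting Gibbs average. We
use three standard facts \cite[Chs.~2, 4]{Pan}, \cite[Ch.~14]{TalBook}. The
mean free energy of this system is $f_{-1}$. Given the genealogy of the sampled
leaves, layers and spins follow the branching procedure just described. The
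levels $\ell_{ab}\in\{-1,\dots,L\}$ of pairs of replicas satisfy
\begin{equation}\label{levels}
\PP(\ell_{12}=i)=\frac{w_i}\beta,\qquad
\PP(\ell_{12}=i,\ \ell_{13}=j)=\frac{w_iw_j+\beta w_i\delta_{ij}}{2\beta^2}.
\end{equation}

\subsection{First relation: four-replica overlaps}

Vary $(\xi_j)$ in a direction $k=(k_0,\dots,k_L)$ that changes only nonzero
coefficients $v_{jd}$. Put $k_{-1}=0$ and
$k_{ab}=k_{\ell_{ab}}(\sigma^a\cdot\sigma^b)$. Gaussian integration by parts
gives
\begin{equation}\label{der}
\partial_kf_{-1}=\frac N2\Bigl(\beta k_L(1)-\sum_{j=0}^Lw_jE_jk_j(R)\Bigr),
\qquad
\partial_k^2f_{-1}=-\frac{\beta^3N^2}2\mathcal A,
\end{equation}
where $\mathcal A=\E\langle k_{12}^2-4k_{12}k_{13}+3k_{12}k_{34}\rangle$. The
defect in the Ghirlanda--Guerra identity is the symmetric form
\[
\Gamma(k,k')=\beta^2\bigl(\E\langle k_{12}k'_{12}-2k_{12}k'_{13}\rangle
+\E\langle k_{12}\rangle\E\langle k'_{12}\rangle\bigr),\qquad
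\Gamma(k)=\Gamma(k,k).
\]

\begin{lemma}\label{concave}
We have $0\le\Gamma(k)\le-4(N^2x_0)^{-1}\partial_k^2f_{-1}$. In particular,
$f_{-1}$ is a concave function of the coefficients $v_{jd}\ge0$.
\end{lemma}

\begin{proof}
Condition on one replica's spin, or on two spins and their level $\ell$. The
couplings along the branches then have a density relative to Gaussian measure.
Its logarithm is an affine function minus a combination of the $f_j$. The
coefficients are $w_j$, or $2x_{\ell+1}-x_\ell$ at the branch point, and are
positive. By the Brascamp--Lieb inequality \cite{BrL}, a linear function of
the couplings has at most its Gaussian variance.

Let $U^a=\sum_{j,d}(\partial_kv_{jd})\sqrt{N/v_{jd}}\,
g_{jd}\cdot(\sigma^a)^{\otimes d}$, with the couplings of replica $a$, and let
$c_1$ be its Gaussian variance. Integrating by parts twice gives
\[
\Var U^1=c_1-N^2\Gamma(k).
\]
By rotation invariance, the conditional mean of $U^1$ does not depend on
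$\sigma^1$. Hence $\Gamma(k)\ge0$.

Now let $V=U^1-U^2$, with Gaussian variance $c_{12}$, and put
$d_b=k_{1b}-k_{2b}$. Since $d_1+d_2=0$, two integrations by parts give
\[
\E\langle c_{12}-V^2\rangle=2\beta^2N^2\E\langle d_3^2-3d_3d_4\rangle
=4\beta^2N^2\mathcal A .
\]
Reflect $\sigma^1$ into $\sigma^2$ and exchange the two branches. This shows
that $V$ has conditional mean zero, so each level contributes a nonnegative
amount to the left side. At level $-1$ the replicas are independent, and the
contribution is $(x_0/\beta)\,2N^2\Gamma(k)$. Now use \eqref{der}. Concavity
extends to vanishing coefficients by continuity.
\end{proof}

In particular $\phi$ is concave in $\eta$. By taking limits, this also holds
for $n=0$ and for $\beta=\infty$. If $v_{j1}>0$, put
$Y_j=g_{j1}\cdot\sigma/\sqrt{Nv_{j1}}$. The same computation gives
\begin{equation}\label{Y}
\begin{gathered}
\bE Y_j=Z_j:=\beta-\sum_{i\ge j}w_iQ_i,\qquad \Var Y_j\le\frac1{Nv_{j1}},\\
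w_\ell E_\ell\bigl[(Y^1_{\ell+1}-Z_{\ell+1})R\bigr]
=\Gamma(R\one_{=\ell},R\one_{>\ell}),
\end{gathered}
\end{equation}
where the indicators refer to the level.

\subsection{Second relation: rotations}

Fix $\ell<L$ with $v_{\ell+1,1}>0$. Write $m=m_\ell$, $Y=Y_{\ell+1}$ and
$D=\prod_{j\le\ell}e^{x_j(f_j-f_{j-1})}$. Let $\nabla$ be the gradient in all
Gaussian variables of layers $0,\dots,\ell$. The tensor $M_j^dm$ is obtained
by contracting one index with $m$.

\begin{lemma}\label{ward}
We have
\[
\Bigl(1-\frac1N\Bigr)Q_\ell=\sum_{i\le\ell}\sum_dd\,v_{id}\,\bE|T_{id}|^2
+O\Bigl(\frac1N\bE\bigl[|\nabla m|^2+|\nabla\log D|^2\bigr]\Bigr),
\]
where
\[
T_{id}=\bE[Y\sigma^{\otimes(d-1)}\mid\cF_\ell]
-\Bigl(x_{\ell+1}-\frac{x_\ell}2\Bigr)M_\ell^dm
-\frac12\sum_{j=i}^{\ell-1}w_jM_j^dm .
\]
\end{lemma}

\begin{proof}
Let $I$ specify a tensor $g_{id}$ with $i\le\ell$, one of its $d$ slots, and
the indices in the other slots. Let $g_{aI}$ be the entry with index $a$ in
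the chosen slot. Rotations are generated by
$\mathcal L_{ab}=\sum_I(g_{aI}\partial_{bI}-g_{bI}\partial_{aI})$. The vector
$U=D^{1/2}m$ rotates with the couplings, so
$\sum_b\mathcal L_{ab}U_b=(N-1)U_a$. Multiply by $U_a$, sum over $a$ and
integrate by parts. The second derivatives cancel, and we get the exact
identity
\[
(N-1)\,\E|U|^2=\sum_I\E\Bigl[\Bigl(\sum_a\partial_{aI}U_a\Bigr)^2
-\sum_{a,b}\partial_{bI}U_a\,\partial_{aI}U_b\Bigr].
\]
The second sum, divided by $N$, is bounded by the stated error.

To evaluate the first, add a source $\mathbf b\cdot\sigma$ to the Hamiltonian
and write $\partial_a$ for the derivative in $\mathbf b_a$ at zero. Then
$m_a=\partial_af_\ell$. Thus $\partial_{aI}m_a$ is an entry of
$\sqrt{Nv_{id}}\,\partial_aM_\ell^d$. Integration by parts in
$g=g_{\ell+1,1}$ gives, for any bounded function $\Xi$ of $\sigma$,
\begin{equation}\label{ibp}
\bE[g_a\Xi\mid\cF_\ell]=\sqrt{Nv_{\ell+1,1}}\,
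(\partial_a+x_{\ell+1}m_a)\,\bE[\Xi\mid\cF_\ell].
\end{equation}
Also, the gradient of $\log D$ in $g_{id}$ is
$\sqrt{Nv_{id}}\,(x_\ell M_\ell^d-\sum_{j=i}^{\ell-1}w_jM_j^d)$. So
$\sum_a\partial_{aI}U_a$ is the corresponding entry of
$\sqrt{DNv_{id}}\,T_{id}$. The choice of slot gives the factor $d$.
\end{proof}

\subsection{An equation for the overlap}

From now on $x_0=n$ and $\xi_j(R)=\xi(R)+\eta R-\pi_j(R)$, where
\[
\pi_j(R)=u_jR+\tau_j\zeta(R),\qquad
\eta\ge u_0\ge\dots\ge u_L=0,\qquad 1\ge\tau_0\ge\dots\ge\tau_L=0 .
\]
Thus $\pi_j$ is the covariance not shared at level $j$, and $W$ lies in layer
$0$. Put $\psi=f_{-1}/N-\eta/2$. It increases with the $x_j$, $u_j$ and
$\tau_j$, and it equals $\phi(n,\eta)$ when all $\pi_j$ vanish. By
Lemma~\ref{concave}, other parameters $\eta',\pi'_j$ with the same $x_j$
satisfy
\begin{equation}\label{tangent}
\psi'\le\psi+\frac12(Z_0-1)(\eta'-\eta)
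+\frac12\sum_{j<L}w_jE_j\bigl[\pi'_j(R)-\pi_j(R)\bigr].
\end{equation}
For $L=1$, $x_1=y$ and $\pi_0=\pi$ we write $\psi=\phi(n,\eta)+G(y,\pi)$.
The gain $G$ vanishes at $y=n$. It is convex in $y$, because $f_0$ is. Hence
\begin{equation}\label{gain}
0\le G(y,\pi)\le\tfrac12G(2y,\pi),\qquad G(y,\pi)\le\tfrac12y\,\pi(1).
\end{equation}

Consider a sequence with
\begin{equation}\label{standing}
N\to\infty,\quad q\to0,\quad Nx\epsilon\to\infty,\quad
\limsup\frac{\omega(\Lambda q)}\epsilon\le K\Lambda^{2p-3}
\ \text{ for every }\Lambda\ge1 .
\end{equation}
Let $n=s_0x$ and $\eta=hq^{p-1}$, with $s_0,h>0$ fixed. Suppose that $y$, $r$
and $\pi=uR+\tau\zeta$ satisfy $u\le\eta/2$, $\tau\le\frac12$ and
\begin{equation}\label{hyp}
\begin{gathered}
\liminf y/n>1,\qquad y\to0,\qquad q\le r=O(1),\qquad y=O(r^{p-3}),\\
u\asymp\frac\epsilon{yr},\qquad \tau\asymp\frac\epsilon{yr^p},\qquad
G(2y,\pi)=O(\epsilon).
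\end{gathered}
\end{equation}
Let $L\to\infty$ with $L^{10}\le Nn\epsilon$. A \emph{ladder} for these data
has $x_j=n+jw$, where $w=(y-n)/L$. Its total field variance lies in
$[\eta,\eta+q^{p-1}/L]$, and for $j<L$
\[
\frac j{2L}\le1-\frac{u_j}u\le\frac{j+1/2}{2L},\qquad
\frac j{L^2}\le1-\frac{\tau_j}\tau\le\frac{j+1/2}{L^2}.
\]

\begin{proposition}\label{ladder}
Under \eqref{standing}, \eqref{hyp} there is a ladder with these properties.
\begin{itemize}
\item[(i)] $Z_0-1=O(q^{p-2})$, and
$-o(\epsilon)\le\psi-\phi(n,\eta)\le G(y,\pi)+o(\epsilon)$.
\item[(ii)] $E_\ell R^{2p}=O(r^{2p})$, uniformly in $\ell<L$.
\item[(iii)] Uniformly over all but $o(L)$ levels,
$E_\ell|R-Q_\ell|^p=o(r^p)$ and
\begin{equation}\label{eqn}
2(Z_0-1)Q_\ell-nQ_\ell^2-w\sum_{j\le\ell}(Q_\ell-Q_j)^2
+\eta-u_\ell+(1-\tau)E_\ell\zeta'(R)=o(r^{p-1}).
\end{equation}
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{appladder}. Equation~\eqref{eqn} is the
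stationarity condition of Parisi's solution near zero overlap. Here it holds
at finite $N$ as soon as $Nx\epsilon$ diverges, however slowly.

\section{Calculation of the fluctuations}\label{seccalc}

\subsection{The field and the higher couplings}

In this subsection we assume \eqref{standing} and $\beta<\infty$, where
$\beta$ may depend on $N$. We first show that a vanishing fraction of the
disorder has a negligible effect.

\begin{lemma}\label{layer}
For fixed $s_1>s_0>0$ and $h>0$,
\[
\lim_{\alpha\to0}\limsup_N\epsilon^{-1}
G\bigl(s_1x,\ \alpha q^{p-1}R+\alpha\zeta\bigr)=0 .
\]
\end{lemma}

\begin{proof}
Otherwise the gain is at least $\delta\epsilon$, for some fixed $\delta>0$,
along a subsequence on which $\alpha\to0$. Put
\[
y_j=2^js_1x,\qquad r_j=\frac{2^jq}{(s_1\alpha)^{1/p}},\qquad
\pi^{(j)}=\frac\epsilon{y_j}\Bigl(\frac R{r_j}+\frac\zeta{r_j^p}\Bigr).
\]
By monotonicity, $G(y_0,\pi^{(0)})\ge\delta\epsilon$. Let $j+1$ be the first
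index with $G(y_{j+1},\pi^{(j+1)})<\delta\epsilon$. By the second bound in
\eqref{gain}, it exists and $r_j=O(1)$. Moreover $y_j=o(r_j^{p-3})$. So
\eqref{hyp} holds with $y=y_j$, $r=r_j$ and $\pi=\pi^{(j+1)}$, and
$G(y,\pi)\le\delta\epsilon/2$ by \eqref{gain}.

All terms on the left of \eqref{eqn} except the last are
$O(yr^2)=o(r^{p-1})$. The last is at least
$\frac12pa_pE_\ell R^{p-1}$. Hence $E_\ell|R|^p=o(r^p)$ for all but $o(L)$
levels, and (ii) controls the others. Now \eqref{tangent} gives
$G(y_j,\pi^{(j)})\le\delta\epsilon/2+o(\epsilon)$, a contradiction.
\end{proof}

Define
\[
\Phi_N(s,h)=\bigl(\phi(sx,hq^{p-1})-\phi(0,0)\bigr)/\epsilon .
\]
These functions are locally bounded, convex and nondecreasing in $s$, and
concave in $h$. Along a subsequence they converge locally uniformly on
$[0,\infty)\times(0,\infty)$ to a function $\Phi$. We pass to further
subsequences freely.

\begin{proposition}\label{marginal}
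There is $C$, independent of $K$, such that $\Phi(0,h)\ge-C$ for $0<h\le2$.
Moreover, $G(x,q^{p-1}R+\zeta)\le(C+o(1))\epsilon$ when $h=1$ and $s_0<1$.
\end{proposition}

\begin{proof}
\emph{Limits of ladders.} Apply Proposition~\ref{ladder} with $r=q$,
$y=s_1x$, $u=\bar uq^{p-1}$ and fixed $\bar u\le h/2$, $\tau\le1/2$. The
quantities $(\psi-\phi(0,0))/\epsilon$ and $(Z_0-1)/q^{p-2}$ have limits
$\Psi$ and $z$. By Helly's theorem, $Q_\ell/q$, as a function of
$s=x_\ell/x$, tends to a bounded nondecreasing function $Q\ge0$ on
$(s_0,s_1)$. Put $b=pa_p$ and
\[
\Theta(v)=2zv-s_0v^2-\int_{s_0}^{s_1}(v-Q(s))_+^2\,ds+b(1-\tau)v^{p-1}.
\]
Equation \eqref{eqn} becomes
\begin{equation}\label{limit}
\Theta(Q(s))=\bar u\Bigl(1-\frac{s-s_0}{2(s_1-s_0)}\Bigr)-h .
\end{equation}
This holds at continuity points of $Q$, and hence for all one-sided limits.

We use \eqref{tangent} in two ways. Taking $\pi'_j=0$ gives
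\begin{equation}\label{Ta}
\Phi(s_0,h')\le\Psi+\frac z2(h'-h)-\frac{\bar u}4\int Q .
\end{equation}
Taking $\pi'_j=\pi'=\bar u'q^{p-1}R+\tau'\zeta$ for all $j<L$ gives, with $G$
evaluated at the field $h'$,
\begin{equation}\label{Tb}
\Phi(s_0,h')+\limsup\frac{G(s_1x,\pi')}\epsilon
\le\Psi+\frac z2(h'-h)+\frac12\int(\bar u'Q+\tau'a_pQ^p).
\end{equation}

\emph{There are no gaps.} The right side of \eqref{limit} is continuous and
strictly decreasing, so $Q$ is strictly increasing. One-sided difference
quotients then give $\Theta'(Q(s\pm))\le0$. Suppose $Q$ jumps from $v_-$ to
$v_+$. Then $\Theta(v_-)=\Theta(v_+)$. On $[v_-,v_+]$, however, $\Theta'$ is
an affine function plus a positive multiple of $v^{p-2}$. It is strictly
convex and nonpositive at both ends, so it is negative inside. This is
impossible. Thus $Q$ is continuous and $\Theta'\le0$ on its range.

\emph{The range is large.} Fix $s_0,h$ and take $\bar u=\tau=\alpha$. By
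Lemma~\ref{layer}, $\Psi\to\Phi(s_0,h)$ as $\alpha\to0$. By \eqref{Ta}, every
limit point of $z/2$ is a supergradient of $\Phi(s_0,\cdot)$ at $h$. Hence, for
small $\alpha$, the numbers $\Psi$ and $z$ are bounded independently of $s_1$.
So is $v_0=Q(s_0+)$, by \eqref{limit} at $s_0+$.

We claim that for each $Q_*$ there is $s_1$ such that $\sup Q>Q_*$ for all
small $\alpha$. Put $\gamma=(p-2)/(p-1)$ and $s_1=s_0+B^\gamma$, with $B$
large, and suppose $Q\le Q_*$. In this paragraph constants may depend on
$K,s_0,h,Q_*$, but not on $B$ or $\alpha$. Consider a second ladder with the
same $s_0,s_1$ and with $(h,\bar u,\tau)=(2B,B,\frac12)$. Mark its limits by
tildes. Inequality \eqref{Tb} for the first ladder gives
$\tilde\Psi\le CB^{1+\gamma}$. By \eqref{standing},
$\Phi(s_0,h')\ge-CB^{1+\gamma}$ for $h'\le3B$. So \eqref{Ta} for the second
ladder, at $h'=2B$ and $h'=3B$, gives $\tilde v_0\le C$ and
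$\tilde z\ge-CB^\gamma$. Its equation \eqref{limit} at $s_0+$ then yields
\[
B\le-2\tilde z\tilde v_0+s_0\tilde v_0^2\le CB^\gamma .
\]
This is false for large $B$, which proves the claim.

\emph{Marginal stability.} Choose $s_1$ so that the range of $Q$ contains
$(v_0,v_0+1]$ for all small $\alpha$. On this interval $\Theta'$ is
nonpositive and uniformly Lipschitz, and $\int|\Theta'|\le\alpha$ by
\eqref{limit}. Hence $\Theta'(v_0)\to0$ as $\alpha\to0$. A limit point $(v,z)$
of $(v_0,z)$ therefore satisfies
\[
2zv-s_0v^2+bv^{p-1}+h=0,\qquad 2z-2s_0v+b(p-1)v^{p-2}=0 .
\]
Eliminating $z$ gives $b(p-2)v^{p-1}=s_0v^2+h$. For $s_0,h\le2$, both $v$ and
$z$ are thus bounded by a constant $C$ that depends only on $\xi$.

It follows that $\Phi(s_0,h)-\Phi(s_0,h')\ge-C$ for $0<h'<h\le2$. Let
$s_0\to0$ and then $h'\to0$. Concavity and $\Phi_N(0,0)=0$ give
$\Phi(0,h')\ge h'\Phi(0,1)$ for $h'\le1$, and the first assertion follows.

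For the second, take $h=s_1=1$ and $\bar u=\tau=\alpha$ small. Then $z\ge-C$,
by concavity and the bound at $h=2$. Equation \eqref{limit} gives
$\frac12bQ^{p-2}\le2C+Q$, so $Q\le C$. Apply \eqref{Tb} with
$h'=\bar u'=\tau'=1$ and let $\alpha\to0$.
\end{proof}

\subsection{The pair couplings}

Here $1<\beta\le\infty$. Assume that
\begin{equation}\label{S}
\omega(q')\le Kq'^{\,2p-3}\quad\text{for }q\le q'\le q_0,\qquad
1\le\kappa:=KNx\epsilon=o(N).
\end{equation}
For $0\le n\le x$ and $0\le\eta\le q^{p-1}$, put
$f=n^{-1}\log\E[e^{nF^\eta}\mid W]$, with $f=\E[F^\eta\mid W]$ if $n=0$. By
rotation invariance, $f$ is a function of the spectrum $\lambda$. It is
symmetric, convex and nondecreasing in each variable. Therefore
$f(\lambda')\le f(\lambda)$ whenever $\lambda'\prec\lambda$. This notation
means that, for every $k$, the sum of the $k$ largest entries of $\lambda'$ is
at most that of $\lambda$.

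Put $\kappa_j=2^j\kappa$, and let $J$ be the first index with
$\kappa_J\ge N$. Let $\one_j\in\mathbb R^N$ be the indicator of the
coordinates $i\le\kappa_j$, and define
\[
\bd=\sum_{j=0}^Jd_j\one_j,\qquad d_j=C_1(\kappa/N)^{2/3}(1+j)2^{-j/3}.
\]

\begin{lemma}\label{major}
There are $C_1\ge C_2$, independent of $K$, such that the following holds when
the spectrum $\lambda$ of $W$ lies in $\cG_\kappa$.
\begin{itemize}
\item[(a)] Every $\lambda'\in\cG_\kappa$ satisfies $\lambda'\prec\lambda+\bd$.
\item[(b)] Let $C_2(\kappa/N)^{2/3}\le\Delta\le1$ and
$0\le\theta\le1+\sqrt\Delta/4$. With probability at least $0.99$ over a
uniform unit vector $v$, the spectrum of $W+\theta vv^{\mathsf T}$ satisfies
$\lambda^\theta\prec\lambda+\bd+\Delta\mathbf e_1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k\le N$, let $j$ be the first index with $k\le\kappa_j$. The first $k$
entries of $\bd$ sum to at least $kd_j$. By \eqref{good}, both
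$\sum_{i\le k}|\lambda_i'-\lambda_i|$ and $2-\lambda_k$ are at most $kd_j$ if
$C_1$ is large. This proves (a).

For (b), put $z=2+\Delta$, so that $z>\lambda_1$, and $k_*=N\Delta^{3/2}$. The
semicircle value of $N^{-1}\tr(z-W)^{-1}$ is at most $1-\sqrt\Delta/2$. By
\eqref{good}, the actual value differs from it by at most
$C\sqrt\Delta(\kappa+\log k_*)/k_*$. The variance of $v\cdot(z-W)^{-1}v$ is at
most $CN^{-2}\tr(z-W)^{-2}\le C\Delta/k_*$. For large $C_2$ we thus have
$\theta\,v\cdot(z-W)^{-1}v<1$ with probability at least $0.99$, which means
$\lambda_1^\theta<z$. Interlacing gives
$\sum_{i\le k}(\lambda_i^\theta-\lambda_i)\le\lambda_1^\theta-\lambda_k
\le\Delta+kd_j$.
\end{proof}

The next lemma says that the spins have little weight on the top eigenvectors.
Otherwise a cheap shift of the $p$-spin couplings would raise the free energy
too much. The sublinear power of $K$ will close the argument.

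\begin{lemma}\label{shift}
If $K$ is large and \eqref{S} holds, then
$0\le\E[f(\lambda+2\bd)-f(\lambda)]\le CK^{11/12}N\epsilon$, with $C$
independent of $K$.
\end{lemma}

\begin{proof}
Put $q_j'=2^{j/(3p-6)}q$, and let $x_j',\epsilon_j'$ be the attached scales.
Then $\kappa_j=KNx_j'\epsilon'_j$. Since $\kappa_J\le2N$, we have $2q'_J\le q_0$
for large $K$. Put
\[
\delta_j=K^{1-1/p}(q'_j)^{2p-4},\qquad\rho=K^{1/p}q'_j .
\]
Let $\Pi$ project onto the eigenvectors of $W$ with index at most $\kappa_j$.
Take a $\frac12$-net of at most $5^{\kappa_j}$ unit vectors $v$ in its range.
Then
\[
\tfrac12N\delta_j|\Pi\sigma|^2\le2N\delta_j\rho+\max_vA_v(\sigma),\qquad
A_v(\sigma)=2N\delta_j\rho^{1-p/2}(v\cdot\sigma)^p .
\]
Given $W$, adding $A_v$ to $H$ translates the Gaussian $p$-spin tensor. The
squared length of the translation is
$4N\delta_j^2\rho^{2-p}/a_p=4\kappa_j/a_p$. A change of variables and the
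Cauchy--Schwarz inequality give
\[
\E e^{x'_jF^\eta(H+A_v)}\le e^{2\kappa_j/a_p}
\bigl(\E e^{2x'_jF^\eta}\bigr)^{1/2}.
\]
Since $x'_j\le\beta$, we have
$e^{x'_jF^\eta(H+\max_vA_v)}\le\sum_ve^{x'_jF^\eta(H+A_v)}$. Jensen's
inequality and $n\le x'_j$ now give
\[
\E f(\lambda+\delta_j\one_j)\le2N\delta_j\rho+\frac{C\kappa_j}{x'_j}
+N\phi(2x'_j,\eta)+\frac{N\eta}2 .
\]
On the other hand, $\E f(\lambda)\ge N\phi(0,\eta)+N\eta/2$. By \eqref{S},
\[
\E[f(\lambda+\delta_j\one_j)-f(\lambda)]\le CKN\epsilon'_j
=CNK^{1/p}q'_j\,\delta_j .
\]
We have $d_j/\delta_j=C_1K^{1/p-1/3}(1+j)2^{-j}$, so
$\sum_j2d_j/\delta_j\le1$ for large $K$. By convexity,
\[
\E[f(\lambda+2\bd)-f(\lambda)]\le CNK^{1/p}\sum_jq'_jd_j
\le CK^{2/3+1/p}N\epsilon\sum_j(1+j)2^{-j/3+j/(3p-6)} .
\]
Since $p\ge4$, the series converges and $2/3+1/p\le11/12$.
\end{proof}

\subsection{From large scales to the scale of the fluctuations}

\begin{proof}[Proof of Proposition~\ref{main}]
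If $\beta=\infty$, replace it by a finite $\beta_N$ so large that $\phi$
changes by at most $N^{-2}$ on $[0,1]^2$. This affects neither
Lemma~\ref{macro} nor the assertion.

Fix a large $K>K_0$ and suppose that no $A$ works. Along a sequence of $N$, let
$q$ be the largest scale in $(0,q_0]$ with $\omega(q)\ge Kq^{2p-3}$. We can
arrange that $Nq^{3p-6}\to\infty$. By Lemma~\ref{macro} and the monotonicity
of $\omega$, we have $q\to0$. By continuity, $\omega(q)=K\epsilon$, and
\eqref{standing} and \eqref{S} hold. Put $\eta=q^{p-1}$. By \eqref{var}, the
variables $F$, $F^\eta$ and $n^{-1}\log\E[e^{nF^\eta}\mid W]$, for $n\le x$,
all have standard deviation $o(N\epsilon)$.

\emph{The field.} Let $f_\circ(\lambda)=\E[F\mid W]$ and $v=g/|g|$. For
$\theta>0$,
\[
\sqrt{N\eta}\,g\cdot\sigma\le\frac{\eta|g|^2}{2\theta}
+\frac{N\theta}2(v\cdot\sigma)^2 .
\]
Consequently
\begin{equation}\label{spike}
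\E[F^\eta\mid W,v]\le f_\circ(\lambda^\theta)+\frac{N\eta}{2\theta}.
\end{equation}
Take $\theta=1$ and $\Delta=C_2(\kappa/N)^{2/3}$. By Lemma~\ref{major}(b),
$\lambda^\theta\prec\lambda+2\bd$ with probability at least $0.9$. By
Lemma~\ref{shift} and Markov's inequality,
$f_\circ(\lambda+2\bd)\le f_\circ(\lambda)+CK^{11/12}N\epsilon$ with
probability at least $0.9$. Both $f_\circ(\lambda)$ and the left side of
\eqref{spike} are within $o(N\epsilon)$ of their means in probability. Hence
\[
\Phi(0,1)\le CK^{11/12}.
\]

\emph{The replica number.} Now let $f=x^{-1}\log\E[e^{xF^\eta}\mid W]$. The
second part of Proposition~\ref{marginal}, with $s_0\to0$, gives
\[
\E f\le N\phi(0,0)+N\eta/2+\bigl(\Phi(0,1)+C+o(1)\bigr)N\epsilon .
\]
Draw $\lambda'$, independently of $\lambda$, from the law with density
$e^{xf}/\E e^{xf}$. The second moment of this density is at most
$e^{4xN\omega(2q)}\le\exp(2^{2p-1}\kappa)$. By \eqref{good} and
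Cauchy--Schwarz, $\lambda'\in\cG_\kappa$ with probability tending to one. Also
\[
f(\lambda')\ge N\phi(x,\eta)+N\eta/2-5/x
\]
with probability at least $1-e^{-5}$, and $1/x=o(N\epsilon)$. By
Lemmas~\ref{major}(a) and \ref{shift},
$f(\lambda')\le\E f+CK^{11/12}N\epsilon$ with probability at least $\frac12$.
Hence
\[
\Phi(1,1)\le CK^{11/12}.
\]

\emph{Conclusion.} For $s,h\in[0,1]$, monotonicity in $s$ and concavity in $h$
give
\[
h\,\Phi_N(0,1)\le\Phi_N(s,h)\le
\Phi_N(1,1)+(1-h)\bigl(\Phi_N(1,1)-\Phi_N(1,2)\bigr).
\]
By Proposition~\ref{marginal}, $\Phi(0,1)\ge-C$ and
$\Phi(1,2)\ge\Phi(0,2)\ge-C$. Thus $K=\omega(q)/\epsilon\le CK^{11/12}$ for
large $N$. This is false if $K$ is large enough.
\end{proof}

\subsection{Tails and correlations}

We now prove Theorems~\ref{thm1} and \ref{thm2}. Fix $K$ and $A\ge1$ as in
Proposition~\ref{main}, with $K$ large enough for Lemma~\ref{shift}. Constants
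may now depend on them. Let $q$ solve $Nq^{3p-6}=A$. Then
$x\asymp N^{-\mu}$, $N\epsilon\asymp N^\mu$, and \eqref{S} holds with
$\kappa=KA$. Put
\[
X_N=N^{-\mu}(F-\E F),\qquad \mathcal K(u)=\log\E e^{uX_N}.
\]
Proposition~\ref{main} and \eqref{var} give
\begin{equation}\label{upper}
\Var F\le CN^{2\mu},\qquad
\mathcal K(u)\le Ku^{1/\mu}\quad\text{for }C\le u\le cN^\mu .
\end{equation}

\emph{The effect of the largest eigenvalue.} Let $\Delta=TN^{-2/3}$, with $T$
above a large constant and $\Delta$ below a small one. Put
$\theta=1+\sqrt\Delta/4$. Define $q'\in[q,q_0]$, $\eta$ and $B$ by
\[
Kq'^{\,p-2}=\frac{\sqrt\Delta}{20},\qquad\eta=q'^{\,p-1},\qquad
4B=KNq'^{\,2p-3}\asymp N^\mu T^{(2p-3)/(2p-4)} .
\]
Since $1-1/\theta\ge\sqrt\Delta/5$, Proposition~\ref{main} gives
$\E F^\eta-N\eta/(2\theta)\ge\E F+4B$. By \eqref{var},
$\Var F^\eta\le CB^2T^{-3/2}$. Use \eqref{spike} and Lemmas~\ref{major}(b) and
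\ref{shift}. With probability at least $\frac12$ we obtain simultaneously
\[
f_\circ(\lambda^\theta)\ge\E F+3B,\qquad
\lambda^\theta\prec\lambda+\bd+\Delta\mathbf e_1,\qquad
f_\circ(\lambda+2\bd)\le\E F+B,\qquad\lambda_1\le2+\Delta .
\]
On this event, convexity gives
\[
f_\circ(\lambda+2\Delta\mathbf e_1)\ge\E F+5B\ge f_\circ(\lambda)+4B .
\]

The function $a(s)=\E[F\mid\lambda_1=s]-\E F$ is nondecreasing, by the
stochastic monotonicity in Section~\ref{secknown}. For $s\ge2+3\Delta$, the law
of $\lambda$ given $\lambda_1=s$ dominates that of
$\lambda+2\Delta\mathbf e_1$ given $\lambda_1\le2+\Delta$. Since
$f_\circ(\lambda+2\Delta\mathbf e_1)\ge f_\circ(\lambda)$ always,
\begin{equation}\label{a}
a(s)\ge2B-CN^\mu\ge B\qquad\text{for }s\ge2+3\Delta .
\end{equation}
Jensen's inequality gives
\begin{equation}\label{jensen}
\mathcal K(u)\ge uN^{-\mu}a(s)+\log\PP(\lambda_1\ge s).
\end{equation}
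Take $u$ proportional to $T^{3\mu/2}$ and use \eqref{LR} and \eqref{upper}.
This bounds $a(2+\Delta)$ by $CN^\mu T^{3(1-\mu)/2}$, and
$3(1-\mu)/2=(2p-3)/(2p-4)$. Together with \eqref{a}, this proves
Theorem~\ref{thm2}(a).

\emph{Correlations.} Fix a large $T$, and let $a',B',f_\circ'$ refer to
$\beta'$. By \eqref{LR}, $\PP(\lambda_1\ge2+3\Delta)\ge c$. By Chebyshev's
inequality and \eqref{LR}, the events $\lambda_1\le2+\Delta$,
$a(\lambda_1)\le B/2$ and $a'(\lambda_1)\le B'/2$ hold together with
probability at least $\frac12$. Since $a$ and $a'$ are nondecreasing,
comparison with an independent copy of $\lambda_1$ gives
\[
\Cov(F,\lambda_1)=\Cov(a(\lambda_1),\lambda_1)\ge cN^{\mu-2/3},\qquad
\Cov(a(\lambda_1),a'(\lambda_1))\ge cN^{2\mu}.
\]
Next,
\[
\Cov(F_\beta,F_{\beta'})=\Cov(a(\lambda_1),a'(\lambda_1))
+\E\Cov(f_\circ,f'_\circ\mid\lambda_1)+\E\Cov(F_\beta,F_{\beta'}\mid W).
\]
The second term is nonnegative by the FKG inequality. The third is given by
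the relation between fluctuations and chaos \cite{Asp,Cha}. It equals
$N\int_0^1\E\langle\zeta(R)\rangle_\rho\,d\rho\ge0$, where the two replicas
have inverse temperatures $\beta,\beta'$, the same $W$, and higher couplings
with correlation $\rho$. With \eqref{upper}, this proves
Theorem~\ref{thm2}(b). The case $\beta'=\beta$ gives $\Var F\ge cN^{2\mu}$.

For (c), expand $F$ and $\lambda_1$ in Hermite polynomials of the couplings.
Since $|\nabla\lambda_1|^2=2/N$, the degrees above $MN^{1/3}$ carry at most
$2N^{-4/3}/M$ of the variance of $\lambda_1$. For a large constant $M$, the
bound on $\Cov(F,\lambda_1)$ forces $F$ to have variance at least $cN^{2\mu}$
in the degrees from $1$ to $MN^{1/3}$. The covariance in (c) weights degree $k$
by $(1+\delta^2)^{-k/2}$, which is at least $e^{-M/2}$ in this range.

\emph{Tails.} The upper bound in Theorem~\ref{thm1} follows from \eqref{upper}
and Markov's inequality. By \eqref{a}, \eqref{jensen} and \eqref{LR},
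\[
\mathcal K(u)\ge cuT^{3(1-\mu)/2}-CT^{3/2}.
\]
Choosing $T^{3/2}$ as a small multiple of $u^{1/\mu}$ gives
$\mathcal K(u)\ge cu^{1/\mu}$ for $C\le u\le cN^\mu$. The Paley--Zygmund
inequality for $e^{uX_N}$ then yields
\[
\PP\bigl(X_N\ge cu^{1/\mu-1}\bigr)
\ge\tfrac14e^{2\mathcal K(u)-\mathcal K(2u)}\ge\tfrac14e^{-Cu^{1/\mu}}.
\]
This is the lower bound, because $u^{1/\mu}=(u^{1/\mu-1})^\nu$. Bounded values
of $t$ follow by monotonicity. The constants do not depend on $N$, so both
bounds pass to every limit law. \qed

\section{Conclusion}\label{secconc}

For the mixtures \eqref{model}, the limit laws of the ground state energy and
of the low-temperature free energy lie outside the four familiar extreme value
classes. Their upper tail exponent depends only on the degree $p$ of the first
nonquadratic term. The case $p=4$ has the exponents $1/6$ and $6/5$ of the SK
model, and the exponents approach those of Tracy and Widom as $p\to\infty$.

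For every $p$, the largest eigenvalue of the pair couplings accounts for a
positive fraction of the variance. Its correlation with $F_\beta$ cannot tend
to one along any subsequence, since the two tail exponents differ. We expect
that the correlation between $F_\beta$ and $F_\infty$ does tend to one. This,
the uniqueness of the limit law and the analogue of Theorem~\ref{thm2} for
Ising spins are left open here.

\appendix

\section{Evaluation of the interpolating Hamiltonians}\label{appladder}

We prove Proposition~\ref{ladder}. We use repeatedly that $w\asymp y/L$,
$y=O(r)$, $q^{p-2}=O(yr)$ and $\eta=O(yr^2)$.

\emph{Step 1: dependence on the field.} Consider $\psi$ for any ladder, or for
$L=1$ with data $(y,\pi)$ or $(2y,\pi)$, as a function of the total field
variance. It is concave, and it is at least $\phi(0,0)-O(\epsilon)$ on
$[\eta/2,2\eta]$. At $\eta$ it is at most $\phi(0,0)+O(\epsilon)$. Its slope on
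$[\eta,3\eta/2]$ is therefore $O(\epsilon/\eta)=O(q^{p-2})$. This gives (i).

\emph{Step 2: conditional means.} Let $k=R$ and $d=1$, or $k=\zeta(R)$ and
$d=p$. Write $k=\Xi(\sigma^1)\cdot\Xi(\sigma^2)$, where $\Xi$ consists of
multiples of tensor powers of $\sigma$. Put $\mathbf m_\ell=\bE[\Xi\mid\cF_\ell]$.
Layer $L$ contains the kernel $k$ with a coefficient
$v\asymp\epsilon/(yr^d)$.

For $\ell<L$, let $f^+=(2y)^{-1}\log\E[e^{2yf_L}\mid\cF_\ell]$, where the later
layers are Gaussian. Translate the Gaussian vector that multiplies $\Xi$ in
layer $L$ by $\mathbf s$. By convexity, $f_\ell$ increases by at least
$\sqrt{Nv}\,\mathbf s\cdot\mathbf m_\ell$. By Jensen's inequality, a change of
variables and Cauchy--Schwarz, its new value is at most
$f^++|\mathbf s|^2/(2y)$. Optimizing over $\mathbf s$ gives
\[
f^+-f_\ell\ge\tfrac12yNv\,|\mathbf m_\ell|^2 .
\]
Continue the recursion from $f^+$ in place of $f_\ell$, ending at $f^+_{-1}$.
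Since $x_j\ge n$, Jensen's inequality at each layer gives
$\bE e^{n(f^+-f_\ell)}\le e^{n(f^+_{-1}-f_{-1})}$. By monotonicity in the
$x_j$ and Step 1, $f^+_{-1}-f_{-1}=O(N\epsilon)$. As $1/n=o(N\epsilon)$, we
conclude that for every ladder
\begin{equation}\label{herbst}
\bE|\mathbf m_\ell|^4=O(r^{2d}).
\end{equation}

\emph{Step 3: choice of the ladder.} Choose the $2L+1$ free parameters
independently and uniformly in their intervals. The first derivatives of $\psi$
in $u_\ell$, in $\tau_\ell$ and in the total field variance are $O(wr)$,
$O(wr^p)$ and $O(q^{p-2})$, by \eqref{herbst} and Step 1. The mean of minus
each second derivative is at most the corresponding bound divided by the length
of the interval. By Markov's inequality, there is a choice for which none of
them exceeds $2L+2$ times its mean. Lemma~\ref{concave} and
$Nn\epsilon\ge L^{10}$ then give
\begin{equation}\label{Gsmall}
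\Gamma(k\one_{=\ell})=O(L^{-8}y^2r^{2d})\quad(0\le\ell<L),\qquad
\Gamma(R\one_{\ge0})=O(L^{-8}y^2r^2).
\end{equation}
Since $\Gamma$ is a nonnegative form, $\Gamma^{1/2}$ is a seminorm. So
$\Gamma(R\one_{>\ell})=O(L^{-6}y^2r^2)$. For $Y=Y_{\ell+1}$ and
$Z=Z_{\ell+1}$, Eq.~\eqref{Y} and $v_{\ell+1,1}\ge u/(4L)$ give
\begin{equation}\label{Ysmall}
Z-1=O(yr),\qquad\Var Y=o(y^2r),\qquad E_\ell[(Y^1-Z)R]=o(yr^2).
\end{equation}

\emph{Step 4: concentration of the overlap.} Put
$\rho_\ell=\Xi(\sigma)\cdot\mathbf m_\ell$. By \eqref{levels}, the event
$\ell_{12}=\ell_{13}=\ell$ splits into two parts.
\begin{itemize}
\item The part $\ell_{23}>\ell$ has probability
$w(\beta-x_{\ell+1})/(2\beta^2)$. On it, the mean of $k_{12}k_{13}$ is at most
$E_\ell k^2$.
\item The part $\ell_{23}=\ell$ has probability $w(x_{\ell+1}+w)/(2\beta^2)$.
On it, this mean is $\bE\rho_\ell^2\le E_\ell k^2$.
\end{itemize}
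Hence
\[
\Gamma(k\one_{=\ell})\ge
wx_{\ell+1}\bigl(E_\ell k^2-\bE\rho_\ell^2\bigr)-w^2E_\ell k^2 .
\]
Put $V_\ell=E_\ell(k-|\mathbf m_\ell|^2)^2=E_\ell k^2-\bE|\mathbf m_\ell|^4$.
Expanding both replicas around $\mathbf m_\ell$ shows that
$V_\ell\le2(E_\ell k^2-\bE\rho_\ell^2)$. Since $x_{\ell+1}\ge(\ell+1)w$,
\[
V_\ell\le\frac2{\ell+1}E_\ell k^2+O(L^{-6}r^{2d}).
\]
With \eqref{herbst}, this gives $E_\ell k^2=O(r^{2d})$ for $3\le\ell<L$, and
for smaller $\ell$ by monotonicity. The case $k=\zeta$ proves (ii).

Now take $k=R$ and $\sqrt L\le\ell\le L-2$. Then $V_\ell$ and $V_{\ell+1}$ are
$o(r^2)$. In $L^2$, it follows that $\rho_j-|m_j|^2=o(r)$ for $j=\ell,\ell+1$.
The same holds for
$m_\ell\cdot(m_{\ell+1}-m_\ell)=\bE[\rho_\ell-|m_\ell|^2\mid\cF_{\ell+1}]$.
Multiply the inequality
\[
|m_\ell|^2\le|m_{\ell+1}|^2-2m_\ell\cdot(m_{\ell+1}-m_\ell)
\]
by $|m_\ell|^2$ and average. This gives
$E_\ell R^2\le\bE\rho_\ell\rho_{\ell+1}+o(r^2)$. By \eqref{levels},
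\[
\Gamma(R\one_{=\ell},R\one_{=\ell+1})=-w^2\Cov(\rho_\ell,\rho_{\ell+1}).
\]
So \eqref{Gsmall} yields $E_\ell R^2\le Q_\ell Q_{\ell+1}+o(r^2)$.

Call such a level \emph{regular} if $Q_{\ell+1}-Q_\ell\le r/\sqrt L$ and
$E_{\ell+1}\xi(R)-E_\ell\xi(R)\le r^2/\sqrt L$. By monotonicity and (ii), all
but $O(\sqrt L)$ levels are regular. At a regular level,
$E_\ell(R-Q_\ell)^2=o(r^2)$. Interpolation with (ii) gives
$E_\ell|R-Q_\ell|^p=o(r^p)$.

\emph{Step 5: the error in Lemma~\ref{ward}.} Let $\ell$ be regular. For
$j\le\ell$ we have $\bE|\nabla f_j|^2=NE_j\xi_j(R)=O(Nr^2)$. Hence
$N^{-1}\bE|\nabla\log D|^2=O(y^2r^2)$. Next,
\[
N^{-1}|\nabla m|^2=\sum_{i\le\ell}\sum_dv_{id}\,|\partial M_\ell^d|^2,
\]
where $\partial$ is the gradient in the source. Write $v=v_{\ell+1,1}$ and
$g=g_{\ell+1,1}$. By \eqref{ibp}, and by a second integration by parts,
\[
\partial M_\ell^d=(Nv)^{-1/2}\Cov(g,M^d_{\ell+1}\mid\cF_\ell),\qquad
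\Cov(g\mid\cF_\ell)=\mathrm{Id}+Nvx_{\ell+1}\,\partial^2f_\ell .
\]
The matrix $\partial^2f_\ell$ is nonnegative. Its trace is at most
$\bE[Y\mid\cF_\ell]$, again by \eqref{ibp}. By Cauchy--Schwarz,
\[
|\partial M_\ell^d|^2\le
\Bigl(\frac1{Nv}+x_{\ell+1}\bE[Y\mid\cF_\ell]\Bigr)S_d,\qquad
S_d=\bE\bigl[|M^d_{\ell+1}-M_\ell^d|^2\mid\cF_\ell\bigr]\le1 .
\]
The mean of the right side is at most
$Cy\,\bE S_d+y(\Var Y\cdot\bE S_d)^{1/2}$. For the degrees $d\ge2$ present in
$\xi$, regularity gives $\bE S_d=o(r^2)$, so the contribution is $o(yr^2)$. For
$d=1$ the contribution is $O(\eta y)=o(yr^2)$. Also $Q_\ell/N=o(yr^2)$.

\emph{Step 6: the main terms.} For $j\le\ell$, the product $m\cdot M_j^2m$ has
the same mean as $(\sigma'\cdot m)^2$, where $\sigma'$ is a replica branching
off at level $j$. Conditional Jensen gives
\begin{equation}\label{sandwich}
Q_j^2\le\bE\,m\cdot M_j^2m\le E_jR^2 .
\end{equation}
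Also $|M_j^dm|^2\le m\cdot M_j^2m$. So the terms of $T_{id}$ containing
$M_j^dm$ together have mean square $O(y^2r^2)$. Since
$\bE(Y-1)^2=o(yr^2)$, we get
\[
\bE|T_{id}-M_\ell^{d-1}|^2=o(yr^2),
\]
with the convention $M^0_\ell=1$. The degrees $d\ne2$ therefore contribute
\[
\eta-u_\ell+(1-\tau)E_\ell\zeta'(R)+o(r^{p-1})
\]
to the sum in Lemma~\ref{ward}.

For $d=2$ only layer $0$ contributes, with $2v_{02}=1$. Write
$T_{02}=Zm-Pm+\mathbf u$, where
\[
2P=(x_{\ell+1}+w)M_\ell^2+w\sum_{j<\ell}M_j^2,\qquad
\mathbf u=\bE[(Y-Z)\sigma\mid\cF_\ell].
\]
By \eqref{Ysmall}, both $\bE|\mathbf u|^2$ and $\bE\,\mathbf u\cdot m$ are
$o(yr^2)$. Thus
\[
\bE|T_{02}|^2=Q_\ell+2(Z-1)Q_\ell-2\,\bE\,m\cdot Pm+o(yr^2).
\]
By \eqref{sandwich}, we may replace $\bE\,m\cdot M_j^2m$ by $Q_j^2$ at regular
levels. The other levels have total weight $o(y)$. Finally, insert
$Z=Z_0+w\sum_{j\le\ell}Q_j$ and $x_{\ell+1}=n+(\ell+1)w$. This gives
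\[
\bE|T_{02}|^2-Q_\ell=2(Z_0-1)Q_\ell-nQ_\ell^2
-w\sum_{j\le\ell}(Q_\ell-Q_j)^2+o(yr^2).
\]
Lemma~\ref{ward} now yields \eqref{eqn}. \qed

\section{Estimates in the thermodynamic limit}\label{appmacro}

We prove Lemma~\ref{macro}. For $\beta=\infty$, terms containing $\beta$ are to
be omitted. The Crisanti--Sommers formula \cite{Tal,CS} states that
\[
\lim_N\phi(0,\eta)=\frac12\inf_\chi\Bigl[\eta(\chi(0)-1)
+\int_0^1\Bigl(\xi''\chi+\frac1\chi-\frac1{\beta(1-r)}\Bigr)dr\Bigr].
\]
Here $\chi$ is concave, nonincreasing and positive on $[0,1)$. For
$\beta<\infty$ it must also equal $\beta(1-r)$ near $r=1$. A Gaussian field
and a deterministic field of the same strength have the same limit, by rotation
invariance. Since $\phi(0,\cdot)$ is concave and the limit is continuous, the
convergence is uniform on bounded intervals of $\eta\ge0$.

At $\eta=0$, the integrand is minimized pointwise by
$\chi_*=\min\{(\xi'')^{-1/2},\beta(1-r)\}$, which is admissible by
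\eqref{model}. It equals $(\xi'')^{-1/2}$ on an interval $[0,q_*]$ with
$q_*>0$, and $q_*=1$ if $\beta=\infty$. Let $P_*$ be the minimal value.

\emph{Lower bound.} Suppose $\chi(0)=1-s$ with $s>0$. Then
$\chi\sqrt{\xi''}\le1-s/2$ on $[0,cs^{1/(p-2)}]$. There the integrand exceeds
its minimum by at least $s^2/4$. Hence
\[
\lim_N\phi(0,\eta)\ge P_*-\tfrac12\sup_{s\ge0}
\bigl(\eta s-cs^{(2p-3)/(p-2)}\bigr)\ge P_*-C\eta^{(2p-3)/(p-1)} .
\]
Since $\phi(n,\eta)\ge\phi(0,\eta)$, this is the required lower bound.

\emph{Upper bound.} It suffices to take $n=q^{p-3}$. On $[0,q_*]$ put
$X=-\chi_*'$. This function is increasing, $X(r)\asymp r^{p-3}$ near $0$, and
$(1/\chi_*)'=X\xi''$. Choose $r_0=Cq$ with $X(r_0)\ge n$, and a partition
$r_0<\dots<r_L=q_*$. Put $x_0=n$, and define the other $x_j$ by
\[
\frac1{\chi_*(r_j)}-\frac1{\chi_*(r_{j-1})}
=x_j\bigl(\xi'(r_j)-\xi'(r_{j-1})\bigr).
\]
They increase and are less than $\beta$.

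Interpolate with $\xi_j(R)=t\xi(R)+\eta R+(1-t)\xi'(r_j)R$. At $t=1$,
$f_{-1}/N=\phi(n,\eta)+\eta/2$. Put $\vartheta(r)=r\xi'(r)-\xi(r)$ and
$\Omega=\beta\bigl(\xi(1)-\xi(q_*)-(1-q_*)\xi'(q_*)\bigr)$. By \eqref{der} and
the convexity of $\xi$,
\[
\frac2N\,\partial_tf_{-1}\le\Omega-n\vartheta(r_0)
-\sum_{j\ge1}x_j\bigl(\vartheta(r_j)-\vartheta(r_{j-1})\bigr).
\]

At $t=0$ only a field $\mathbf b$ is left. With $\chi=\chi_*(q_*)$, use
\[
\mathbf b\cdot\sigma\le\frac{\chi|\mathbf b|^2}{2N}
+\frac{N(\mathbf b\cdot\sigma)^2}{2\chi|\mathbf b|^2}.
\]
Laplace's method then bounds the free energy by
$\chi|\mathbf b|^2/(2N)+N(\Omega'/2+o(1))$, where
$\Omega'=q_*/\chi+\beta^{-1}\log(1-q_*)$. For $\beta=\infty$ these bounds hold,
with $q_*=1$, at every finite inverse temperature above $x_L$, without the
$o(1)$ term. They therefore hold in the limit.

Averaging a layer of variance $v$ at level $x_j$ replaces $1/\chi$ by
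$1/\chi-x_jv$ and adds $-N\log(1-x_jv\chi)/(2x_j)$. Put $v_0=\eta+\xi'(r_0)$
and $\chi_0=\chi_*(r_0)$. Refining the partition gives, uniformly in
$\eta\le q^{p-1}$,
\[
2\phi(n,\eta)+\eta\le\Omega+\Omega'
+\int_{r_0}^{q_*}(\xi''\chi_*-X\vartheta')\,dr
-\frac1n\log(1-nv_0\chi_0)-n\vartheta(r_0)+o(1).
\]
Integration by parts shows that
\[
2P_*=\Omega+\Omega'+\int_0^{q_*}(\xi''\chi_*-X\vartheta')\,dr,\qquad
\int_0^{r_0}\xi''\chi_*\,dr=\xi'(r_0)\chi_0+\int_0^{r_0}X\xi'\,dr .
\]
Subtracting, and expanding the logarithm,
\[
2\bigl(\phi(n,\eta)-P_*\bigr)\le\eta(\chi_0-1)
+\int_0^{r_0}X\,(r\xi''-\xi')\,dr
+n\Bigl(\frac{v_0^2\chi_0^2}2-\vartheta(r_0)\Bigr)+O(n^2q^3)+o(1).
\]
On $[0,r_0]$ we have $r\xi''-\xi'=O(q^{p-1})$, and
$v_0^2\chi_0^2/2-\vartheta(r_0)=O(q^p)$. So the right side is
$O(q^{2p-3})+o(1)$. \qed

\end{document}
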